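\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\allowdisplaybreaks

\title{Minimal Investment Risk with Heavy-Tailed Returns:\\
A Sharp Criterion for the Gaussian Sampling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The opportunity loss of the minimal-risk portfolio with cost and return constraints has been derived from the means and variances of the returns alone. For Gaussian returns it obeys an exact $\chi^2$ law. We determine when this law is valid for other returns. The standardized returns of $N$ assets in $p$ periods are independent copies of a variable $\xi$, with $N\le p=O(N)$, and the constraints are spread over the assets. If $p/N$ approaches one, we also assume a moment of order above two. Then the $\chi^2$ law is asymptotically valid if and only if $\sqrt{p-N+1}\,E[\xi^4/(p+\xi^2)]\to0$. For $p/N\to\alpha>1$ this means $t^3\Pr(|\xi|>t)\to0$, so the inverse cubic law of stock returns lies exactly on the boundary. In that regime only the centering fails: the fluctuations are those of the Gaussian market for every law of finite variance. In the same regime, the shape of the efficient frontier keeps its Gaussian limit law if $\xi$ is symmetric or has a moment of order above $5/2$. It loses that law for positive costs and unbalanced power tails of exponent at most $5/2$.
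\end{abstract}

\section{Introduction}

Statistical mechanical studies of portfolio optimization distinguish two problems. In the annealed problem of operations research, one minimizes the expected risk. In the quenched problem, one minimizes the risk computed from $p$ observed periods of $N$ assets \cite{PK,CM}. Shinzato \cite{Sh} solved the quenched problem under cost and return constraints by replica analysis, assuming only independent returns with known means and variances. He obtained two macroscopic relations, the opportunity loss $\kappa=\alpha/(\alpha-1)$ with $\alpha=p/N$ and a Pythagorean theorem of the Sharpe ratio, and asked how general they are. For Gaussian returns the efficient frontier has an exact Wishart law \cite{Mu,KS,BDPT}. This law supplies the error bars of the replica formula and is the basis of statistical inference about the frontier.

However, the known justifications of this law for other returns require light tails. The central limit theorems for the relevant quadratic forms assume a fourth moment \cite{BMP,PZ}. Related results at bounded $p-N$ assume many moments \cite{TV} or symmetric sub-Gaussian entries \cite{NV}. Recent anisotropic local laws allow dependence, but assume strong concentration of quadratic forms \cite{FMPW,MM}. A volatility common to all assets changes even the leading order \cite{EK}. Observed stock returns have a tail exponent close to three \cite{GMAS}, so the fourth moment is not available. Without it, linear spectral statistics have anomalous fluctuations \cite{BM}, and log-determinants have been studied in \cite{HP,LSSX}. The closest result known to us is that of Li, Pan, Xie, and Zhou \cite{LPXZ}. For regularly varying entries, they found the condition $t^3\Pr(|\xi|>t)\to0$ for linear spectral statistics of sample correlation matrices. The minimal risk also depends on eigenvectors, and is not a statistic of that kind.

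In this paper we therefore find the exact range of validity of the Gaussian law. We assume identically distributed independent standardized returns, $N\le p=O(N)$, and constraints spread over the assets. Finite variance suffices when $p/N$ stays away from one; otherwise we assume a moment of order above two. With $\nu=p-N+1\to\infty$, we prove
\begin{equation}\label{intro}
\kappa=\frac p\nu\Big(1+b+\sqrt{2/\nu}\,\mathcal N_N+o_P(b)\Big),\qquad
b=E\Big[\frac{\xi^4}{p+\xi^2}\Big],
\end{equation}
where $\mathcal N_N$ is asymptotically standard normal. The Gaussian law holds if and only if $\sqrt\nu\,b\to0$, and this criterion also covers bounded $\nu$. When $p/N$ stays away from one, we show that a deterministic recentering always restores the Gaussian fluctuations. In that regime we also find a second threshold, at tail exponent $5/2$, for the shape of the frontier under skewed returns and positive costs.

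Section 2 describes the model. Section 3 derives Eq.~(\ref{intro}) by adding one asset at a time, in the spirit of Girko's method of perpendiculars \cite{Gi}. Section 4 treats the fluctuations when the bias dominates. It isolates the clusters of large entries, a device used for Wigner matrices in \cite{Ag}. Section 5 discusses the two macroscopic relations, Section 6 gives an example, and the last section concludes.

\section{Model setting}

Asset $i$ has cost $c_i$, and its return in period $\mu$ is $r_i+\sqrt{v_i}\,\xi_{\mu i}$, where $v_i>0$. The entries of the $p\times N$ matrix $X=(\xi_{\mu i})$ are independent copies of $\xi$. As in \cite{Sh}, the risk of a portfolio $w\in\mathbf R^N$ is
\[
\mathcal H(w)=\tfrac12w^\top Jw,\qquad J_{ij}=\frac{\sqrt{v_iv_j}}N(X^\top X)_{ij},
\]
and the constraints are $c\cdot w=NC$ and $r\cdot w=NR$. Here $c$ and $r$ are deterministic and linearly independent, and $(C,R)\ne(0,0)$. The minimal risk per asset, its annealed counterpart, and the opportunity loss are
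\[
\ve=\frac1N\min\mathcal H(w),\qquad \ve_{\rm OR}=\frac1N\min E[\mathcal H(w)],\qquad \kappa=\frac{\ve_{\rm OR}}{\ve}.
\]

Let $A_0$ be the $N\times2$ matrix with rows $(c_i,r_i)/\sqrt{v_i}$. Then $A=A_0(A_0^\top A_0)^{-1/2}$ has orthonormal columns. Lagrange's method gives
\begin{equation}\label{kappa}
\frac p\kappa=e_0^\top\Gamma^{-1}e_0,\qquad \Gamma=A^\top(X^\top X)^{-1}A,
\end{equation}
where $e_0$ is the unit vector along $(A_0^\top A_0)^{-1/2}(C,R)^\top$. Thus $\Gamma$ determines the whole frontier. If $J$ is singular, we put $\Gamma=I$ and define $\kappa$ by Eq.~(\ref{kappa}).

Put $\nu=p-N+1$. For Gaussian $\xi$, the matrix $\Gamma^{-1}$ is standard Wishart with $\nu+1$ degrees of freedom \cite[Theorem 3.2.11]{Mu}, so
\begin{equation}\label{chi}
p/\kappa\sim\chi^2_{\nu+1}.
\end{equation}
If $\nu\to\infty$, it follows that $\sqrt\nu(\nu\Gamma-I)\Rightarrow\Xi$. Here $\Xi$ is the symmetric $2\times2$ matrix with independent centered normal entries, of variance two on the diagonal and one off it.

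We let $N\to\infty$ under the following assumptions. The letter $K$ denotes constants independent of $N$.
\begin{description}
\item[(A)] The law of $\xi$ is fixed, $E[\xi]=0$, $E[\xi^2]=1$, and $N\le p\le KN$.
\item[(B)] The constraints are spread over the assets: $\sum_{i,j}A_{ij}^4\le K/N$.
\item[(C)] Either $\nu\ge N/K$ (Case I), or $E|\xi|^{2+\eta}<\infty$ for some $\eta\in(0,1]$ (Case II).
\end{description}
Assumption (B) holds if the entries of $A_0$ are bounded and $A_0^\top A_0/N$ has a nonsingular limit, as in the experiments of \cite{Sh}. The number $b$ is always that of Eq.~(\ref{intro}).

We use the standard martingale inequalities and central limit theorem \cite{HH}, and the inequalities of Hoeffding, Talagrand, and Efron--Stein \cite{BLM}. The Euclidean norm is $|\cdot|$, the $\ell^k$ norm is $\|\cdot\|_k$, the operator norm is $\|\cdot\|$, and $\one$ is the vector of ones.

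\section{Martingale analysis}

Until the last step of this section we assume $\nu\to\infty$. The index $m$ ranges over $\nu\le m\le p$.

\subsection{Preliminary estimates}

Two symbols let us treat both cases together. We write $\delta_m$ for a deterministic sequence decreasing to zero, which in Case II is $O(m^{-\gamma})$ for some $\gamma>0$. We write $\ell$ for a deterministic factor that is $O(1)$ in Case I and $N^{o(1)}$ in Case II. Like $K$, they may change at each occurrence. Thus
\[
b\le\delta_N,\qquad \ell\delta_N\le\delta_N,\qquad \sum_m\frac1m\le\ell,\qquad\sum_m\frac{\delta_m}m\le K.
\]
The errors that we can neglect have the form
\[
\rho_m=\delta_Nb+\delta_mm^{-1/2}.
\]
Indeed, $\max_m\rho_m$, $\sum_m\rho_m/m$, and $(\sum_m\rho_m^2/m)^{1/2}$ are all $o(b+\nu^{-1/2})$.

Put $\tau(t)=E[\xi^2;|\xi|>t]$ and $\beta=\sqrt p\,E[|\xi|^3/(p+\xi^2)]$. The Cauchy--Schwarz inequality gives $\beta\le(b\tau(t))^{1/2}+t/\sqrt p$. Taking $t=0$ and $t=p^{1/8}$, we get $\beta^2\le b$ and $\beta^2\le\delta_N(b+N^{-1/2})$. This proves the second of the bounds
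\begin{equation}\label{absorb}
\ell\delta_mb\le\rho_m,\qquad \ell\beta(b+1/m)^{1/2}\le\rho_m.
\end{equation}
The first is immediate in Case I. In Case II, either $m\le b^{-1/2}$ and $\ell b\le K/m$, or $m>b^{-1/2}$ and $\delta_m$ is bounded by a negative power of $N$.

Let $x$ be a column of $X$ and $\cB=\{\max_\mu x_\mu^2>p\}$. We have $\Pr(\cB)\le\tau(\sqrt p)\le2b$ and $E[\xi^4;\xi^2\le\Lambda p]\le(1+\Lambda)pb$. For deterministic vectors $y,z$,
\begin{align}
E[(x\cdot y)^2;\cB]&\le Kb|y|^2,\label{large}\\
E[(x\cdot y)^2(x\cdot z)^2;\cB^c]&\le K\Big(|y|^2|z|^2+pb\sum_\mu y_\mu^2z_\mu^2\Big).\label{small}
\end{align}
For Eq.~(\ref{large}), use $1_\cB\le\sum_\mu1_{\{x_\mu^2>p\}}$. For Eq.~(\ref{small}), truncate the coordinates at $\sqrt p$ and expand; the mean of the truncated vector has norm at most $2b$.

\begin{lemma}\label{basic}
(a) The variables $(x\cdot y)^2$ with $|y|\le1$, and $(x^\top By x)^2$ with $By$ replaced by any symmetric matrix $B$ of zero diagonal and $\tr B^2\le1$, that is, $(x^\top Bx)^2$, are uniformly integrable. In Case II they are bounded in $L^{1+\eta/2}$.

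(b) There is $q_0\in(0,1)$ such that $\Pr(|Px|^2<q_0m)\le Ke^{-m/K}$ for every orthogonal projection $P$ of rank $m$.
\end{lemma}

\begin{proof}
(a) Split $\xi$ into a bounded centered part and a centered part of small variance. The forms in the bounded parts have bounded fourth moments, and the remainders are small in $L^2$. In Case II, apply Burkholder's inequality once to the linear form and twice to the quadratic form.

(b) It suffices to bound $|P(x-x')|$ from below, where $x'$ is an independent copy. Write the coordinates of $x-x'$ as independent signs times magnitudes $z_\mu$. Fix $t$ with $E[z_\mu^2;z_\mu\le t]\ge1$. By Hoeffding's inequality, $\sum_\mu P_{\mu\mu}z_\mu^21_{\{z_\mu\le t\}}\ge m/2$ outside probability $e^{-m/K}$. Condition on the magnitudes and on the signs with $z_\mu>t$. Then $|P(x-x')|$ is a convex $t$-Lipschitz function of the other signs, with second moment at least $m/2$. Talagrand's inequality proves the claim.
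\end{proof}

By (a), if $|f|\le K$ and $E|f|\le\delta_m$, then the product of $|f|$ with any of the variables in (a) has expectation at most $\delta_m$.

\subsection{The effect of one asset}

Fix a smooth function $h$ on $[0,\infty)$ with $0\le h(s)\le1/s$, and $h(s)=1/s$ for $s\ge q_0$. For a projection $P$ of rank $m$, put
\[
q=\frac{x^\top Px}m,\qquad t_\mu=\frac{P_{\mu\mu}}m,\qquad \phi_\mu=|pt_\mu-1|,\qquad \phi^2=\frac1p\sum_\mu\phi_\mu^2,
\]
\[
M_0=E[h(q)],\qquad M_1=E[xh(q)],\qquad M_2=E[xx^\top h(q)].
\]

\begin{lemma}\label{step}
We always have $\|M_2-I\|\le\delta_m$. If $\max_\mu pt_\mu\le\ell$, then for every unit vector $y$ and every $\Lambda\ge1$,
\begin{align}
|M_0-1-b|&\le\ell b\phi+\rho_m,\label{M0}\\
|y^\top(M_2-I)y|&\le b\sum_\mu y_\mu^2\phi_\mu+\ell b\phi+\rho_m,\label{M2}\\
|M_1-\sigma\one/\sqrt p|&\le K\beta\phi+\delta_mm^{-1/2},\label{M1}\\
E[x_\mu^2h(q);x_\mu^2>\Lambda p]&\le Kb(\Lambda^{-1}+\phi_\mu)+\rho_m.\label{tail}
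\end{align}
Here $\sigma=\sigma(P)$ is a number with $|\sigma+\sqrt p\,E[\xi^3/(p+\xi^2)]|\le\delta_m\beta$. In particular,
\begin{equation}\label{rough}
\|M_2-I\|\le\ell b+Km^{-1/2},\qquad |M_1|\le\ell\beta+Km^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $q=D+D'$, where $D=\sum_\mu t_\mu x_\mu^2$. Then $E[D'^2]\le2/m$. Since $\sum t_\mu=1$ and $t_\mu\le1/m$, truncation gives $E|D-1|\le\delta_m$. Lemma \ref{basic}(a) yields the first assertion. Since $h'(1)=-1$, it also yields
\begin{equation}\label{lin}
\|h(q)-h(D)+D'\|_{L^2}\le K\big\|D'\min(1,|D-1|+|D'|)\big\|_{L^2}\le\delta_mm^{-1/2}.
\end{equation}

\emph{Off-diagonal part of $M_2$.} Put $Q(y)=\sum_{\mu\ne\lambda}y_\mu y_\lambda x_\mu x_\lambda$. Then $E[Q(y)^2]\le2$ and $|E[Q(y)D']|\le2/m$. A mixed second difference of $h$ with steps $s,s'\ge0$ is at most $K\min(1,s)\min(1,s')$ in modulus. As the coordinates are centered, $|E[x_\mu x_\lambda h(D)]|\le\ell\beta^2/p$ for $\mu\ne\lambda$. Hence Eq.~(\ref{lin}) gives
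\[
|E[Q(y)h(q)]|\le\ell\beta^2+2/m+\delta_mm^{-1/2}\le\rho_m.
\]

\emph{Diagonal part of $M_2$.} Write $q=q_\mu+2sz+s^2$, where $s=\sqrt{t_\mu}\,x_\mu$, the variables $q_\mu\ge0$ and $z$ do not involve $x_\mu$, and $E[z^2]\le1/m$. We have
\[
|h(q)-h(q_\mu+s^2)|\le K\min(1,|s|)|z|.
\]
For $|s|\le1$ this is the Lipschitz bound. For $|s|>1$, use the decay of $h'$ if $|z|\le|s|/4$, and the boundedness of $h$ otherwise. Consequently,
\begin{equation}\label{cross}
E\big[x_\mu^2|h(q)-h(q_\mu+s^2)|\big]\le\delta_mm^{-1/2}.
\end{equation}
Since $h(q_\mu+s^2)\le K/(1+s^2)$, this proves Eq.~(\ref{tail}). Moreover,
\[
\Big|h(q_\mu+s^2)-h(q_\mu)+\frac{s^2}{1+s^2}\Big|\le K\min(1,s^2)|q_\mu-1|,
\]
and $|E[h(q_\mu)]-M_0|\le K/m$. By Eqs.~(\ref{absorb}) and (\ref{cross}),
\[
(M_2)_{\mu\mu}=M_0-\psi(t_\mu)+O(\rho_m),\qquad \psi(t)=E\Big[\frac{t\xi^4}{1+t\xi^2}\Big].
\]
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1/p)=b$. Thus $|\psi(t_\mu)-b|\le b\phi_\mu$. Finally, $\tr(PM_2)/m=E[qh(q)]=1+O(e^{-m/K})$, so $M_0=1+\sum t_\mu\psi(t_\mu)+O(\rho_m)$. Equations (\ref{M0}) and (\ref{M2}) follow.

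\emph{The vector $M_1$.} We have $E[xD']=0$. By Eq.~(\ref{lin}) and Bessel's inequality, $M_1$ is within $\delta_mm^{-1/2}$ of $E[xh(D)]$. The $\mu$th coordinate of the latter is $E[\xi\{h(D_\mu+t_\mu\xi^2)-h(D_\mu)\}]$, where $D_\mu=D-t_\mu x_\mu^2$ and $\xi$ is independent of $x$. Replacing $t_\mu\xi^2$ by $\xi^2/p$ costs at most $K\beta\phi_\mu/\sqrt p$, as one sees by treating $pt_\mu\ge1/2$ and $pt_\mu<1/2$ separately. Replacing $D_\mu$ by $D$ then costs at most $K\beta t_\mu/\sqrt p$. This proves Eq.~(\ref{M1}) with
\[
\sigma=\sqrt p\,E[\xi\{h(D+\xi^2/p)-h(D)\}].
\]
Replacing $D$ by $1$ changes $\sigma$ by at most $\delta_m\beta$.
\end{proof}

\subsection{The recursion}

Label the columns of $X$ as $x_p,x_{p-1},\dots,x_\nu$. Let $a=(a_p,\dots,a_\nu)$ be deterministic, with $|a|\le1$ and $\|a\|_4^4\le K/N$. Let $P_m$ project onto the orthogonal complement of $\{x_j:j>m\}$. Let $u_m$ be the shortest vector with $x_j\cdot u_m=a_j$ for all $j>m$, and put $Z_m=(m+1)|u_m|^2$. Then $P_mu_m=0$ and
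\[
Z_{\nu-1}=\nu\,a^\top(X^\top X)^{-1}a.
\]
Within step $m$ we write $x,P,u$ for $x_m,P_m,u_m$, and use the notation of Lemma \ref{step}. Put $d=a_m-x\cdot u$. If $q\ge q_0$, then
\begin{equation}\label{rec}
\begin{gathered}
P_{m-1}=P-\frac{h(q)}mPxx^\top P,\qquad u_{m-1}=u+\frac{h(q)d}mPx,\\
Z_{m-1}=Z_m+d^2h(q)-|u|^2.
\end{gathered}
\end{equation}

Let $\mathcal Y$ consist of the coordinate vectors of $\mathbf R^p$ and $\one/\sqrt p$. Put $L_m(y)=p|P_my|^2/m$. We perform step $m$, using Eq.~(\ref{rec}), only if all earlier steps were performed and had $q\ge q_0$, and
\[
Z_m\le2,\qquad \max_{y\in\mathcal Y}L_m(y)\le\ell_0.
\]
The factor $\ell_0$, of type $\ell$, is chosen below. Expectations at time $m$ are restricted to the event that step $m$ is performed, and $E_m$ denotes integration over $x_m$.

\begin{lemma}\label{lev}
For a suitable $\ell_0$, the probability of stopping because of $q$ or $L$ tends to zero. For $y\in\mathcal Y$ we have $E(L_m(y)-1)^2\le\ell(b+1/m)$. In particular, $E[\phi^2]\le\ell(b+1/m)$.
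\end{lemma}

\begin{proof}
Lemma \ref{basic}(b) deals with $q$. If $Py\ne0$, put $e=Py/|Py|$ and $W=(x\cdot e)^2h(q)\le m$. Then
\[
L_{m-1}=L_m\Big(1+\frac{1-W}{m-1}\Big),\qquad L_p=1.
\]
In Case I, $L_m\le p/\nu\le K$. In Case II, use $(1+s)^k\le1+ks+K_k|s|^{1+\eta/2}$ for $|s|\le1$. The first assertion of Lemma \ref{step} gives $E_mL_{m-1}^k\le(1+K_km^{-1-\gamma})L_m^k$. By the maximal inequality for supermartingales, $\Pr(\max_{m,y}L_m(y)>N^{2/k})\le K_k/N$ for every $k$. Hence some $\ell_0=N^{o(1)}$ suffices.

Since $e$ is in the range of $P$, we have $e_\mu^2\le P_{\mu\mu}\le\ell m/p$. Equations (\ref{large}) and (\ref{small}), with $W\le m$ on $\cB$, give $E_mW^2\le K+\ell mb$. So the martingale part of $L_m$ has variance at most $\ell(b+1/m)$. Its drift is at most $\ell(b+m^{-1/2})$ by Eq.~(\ref{rough}).
\end{proof}

The next lemma replaces the missing fourth moment of $\xi$ by a fourth moment of the coordinates of $u_m$.

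\begin{lemma}\label{deloc}
There are adapted vectors $\bar u_m$, with $|\bar u_{m,\mu}|\le|u_{m,\mu}|$ for all $\mu$, such that
\begin{equation}\label{l4}
E\|\bar u_m\|_4^4\le\frac{\ell}{pm^2},\qquad mE|u_m-\bar u_m|^2\le\ell b+\frac Km.
\end{equation}
Also, $mE(y\cdot u_m)^2\le\ell(b+1/m)$ for every deterministic unit vector $y$.
\end{lemma}

\begin{proof}
The drift of $u$ is $f_m=P\{a_mM_1-(M_2-I)u\}/m$. By Eq.~(\ref{rough}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{drift}
\sum_{j>m}\sqrt j\,|f_j|\le\ell\sqrt b+Km^{-1/2}.
\end{equation}
We construct a martingale $\tilde u$ with $\tilde u_p=0$. Let $\bar u_{m,\mu}$ be the point between $0$ and $u_{m,\mu}$ that is closest to $\tilde u_{m,\mu}$, and put
\[
\tilde u_{m-1}=\tilde u_m+\Delta_m-E_m\Delta_m,\qquad
\Delta_m=1_{\cB^c}(a_m-x\cdot\bar u_m)\frac{h(q)}mPx.
\]
In each coordinate, $|\bar u|\le\min(|u|,|\tilde u|)$ and $|u-\bar u|\le|u-\tilde u|$.

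The increment of $u-\tilde u$ is $f_m$ plus the centered version of
\[
\{-1_{\cB^c}\,x\cdot(u-\bar u)+1_\cB\,d\}\,h(q)Px/m.
\]
The conditional second moment of this vector is at most $\{(1+\delta_m)|u-\tilde u|^2+Kb(a_m^2+1/m)\}/m$. Hence $n_m=(m+1)E|u_m-\tilde u_m|^2$ satisfies
\[
\sqrt{n_{m-1}}\le\big\{(1+\delta_m/m)n_m+Kb(a_m^2+1/m)\big\}^{1/2}+\sqrt m\,\|f_m\|_{L^\infty}.
\]
The bounds used in Eq.~(\ref{drift}) are deterministic, so iteration gives $n_m\le\ell b+K/m$.

Next put $F=\max_jpj^2E\|\bar u_j\|_4^4$, which is finite. Let $V_j$ be the vector with coordinates $E_j\Delta_{j,\mu}^2$. By Eq.~(\ref{small}), at step $j$,
\[
V_{j,\mu}\le\frac K{j^2}\Big\{(a_j^2+1/j)P_{\mu\mu}+pb\sum_\lambda P_{\mu\lambda}^2\bar u_\lambda^2\Big\}.
\]
The symmetric matrix $(P_{\mu\lambda}^2)$ has row sums $P_{\mu\mu}\le\ell j/p$, and so its norm is at most $\ell j/p$. Therefore
\[
|V_j|\le\frac\ell j\Big(\frac{a_j^2+1/j}{\sqrt p}+b\|\bar u_j\|_4^2\Big),\qquad
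E\Big|\sum_{j>m}V_j\Big|^2\le\frac{\ell(1+b^2F)}{pm^2}.
\]
Since $\Delta_j$ is in the range of $P_j$, we have $\|\Delta_j\|_4^4\le(\ell j/p)|\Delta_j|^4$. Using Eq.~(\ref{small}) again,
\[
\sum_{j>m}E\|\Delta_j\|_4^4\le\sum_{j>m}\frac\ell{pj}\Big(a_j^4+\frac{1+bF}{j^2}\Big)\le\frac{\ell(1+bF)}{pm^2}.
\]
Apply the martingale Rosenthal inequality to each coordinate of $\tilde u_m$ and sum. We obtain $F\le\ell(1+bF)$. Since $\ell b\to0$, this proves $F\le\ell$.

Finally, Eq.~(\ref{drift}) bounds the drift of $y\cdot u_m$. At step $j$ we have $(Py)_\mu^2\le\ell j/p$ and $(x\cdot Py)^2h(q)\le j$. By Eqs.~(\ref{large}) and (\ref{small}), the conditional variance of the increment is at most $Kj^{-2}\{a_j^2(1+jb)+1/j+\ell b\}$. Summing over $j>m$ proves the last assertion.
\end{proof}

\subsection{Bias and fluctuation}

The conditional mean of $Z_{m-1}-Z_m$ is
\[
a_m^2M_0-2a_mM_1\cdot u+u^\top(M_2-I)u.
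\]
Lemmas \ref{lev} and \ref{deloc} and Eq.~(\ref{absorb}) give
\begin{equation}\label{weighted}
bE\sum_\mu u_\mu^2\phi_\mu\le bE\big[2\sqrt p\,\|\bar u\|_4^2\,\phi+\ell|u-\bar u|^2\big]\le\frac{\rho_m}m.
\end{equation}
They also give $\ell bE\phi\le\rho_m$. With Eq.~(\ref{M1}) and $y=\one/\sqrt p$, they give $E|M_1\cdot u|\le\rho_m/\sqrt m$. By Eqs.~(\ref{M0}) and (\ref{M2}), the conditional mean is thus $(1+b)a_m^2$, with an $L^1$ error of at most
\[
\rho_m\big(a_m^2+|a_m|/\sqrt m+1/m\big).
\]
These errors sum to $o(b+\nu^{-1/2})$.

For the fluctuation, put $Y_m=-2a_m\,x\cdot u+Q(u)$, so that $E_mY_m=0$. We have
\begin{equation}\label{rem}
d^2h(q)-a_m^2-|u|^2-Y_m=(a_m^2+|u|^2+Y_m)(h(q)-1)+h(q)\sum_\mu u_\mu^2(x_\mu^2-1).
\end{equation}
The first term on the right has second moment at most $\delta_m(a_m^4+m^{-2})$, by Lemma \ref{basic}(a). In the second, write $u_\mu^2=k_\mu+k'_\mu$ with $0\le k_\mu\le2\bar u_\mu^2$ and $0\le k'_\mu\le2(u_\mu-\bar u_\mu)^2$.

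In the sum with weights $k_\mu$, truncate $x_\mu^2$ at $\Lambda p$, where $\Lambda=b^{-1/2}$. The truncated sum has second moment at most
\[
K(\Lambda pb\,E\|\bar u\|_4^4+b^2m^{-2})\le\delta_Nm^{-2}.
\]
The discarded part, including its factor $h(q)$, has $L^1$ norm at most $\rho_m/m$ by Eqs.~(\ref{tail}) and (\ref{weighted}).

In the sum with weights $k'_\mu$, put $s=\ell b+K/m$ and truncate $|x_\mu|$ at $s^{-1/8}$. We have $\sum k'_\mu\le2/m$ and $E\sum k'_\mu\le2s/m$. So the truncated sum has second moment at most $K\sqrt s\,m^{-2}\le\delta_mm^{-2}$. The discarded part has $L^1$ norm at most $K\tau(s^{-1/8})s/m\le\rho_m/m$.

Thus Eq.~(\ref{rem}) splits into terms whose second moments sum to $o(1/\nu)$ and terms whose $L^1$ norms sum to $o(b+\nu^{-1/2})$. Center them and apply Doob's inequality. Uniformly over the steps performed,
\begin{equation}\label{Z}
Z_{m-1}=(1+b)\sum_{j\ge m}a_j^2+\sum_{j\ge m}Y_j+o_P(b+\nu^{-1/2}).
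\end{equation}
Since $\sum EY_j^2\le K/\nu$, the probability that $Z$ exceeds $2$ tends to zero. Hence, with probability tending to one, all steps are performed and $X$ has full rank.

Let $a'$ be a second such vector, with $u'_m$ and $Y'_m$ defined accordingly. Put $s_m=\sum_{j>m}a_ja'_j$. Polarizing Eq.~(\ref{Z}) gives $m\,u_m\cdot u'_m=s_m+o_P(1)$ uniformly in $m$. Moreover,
\[
E_m[Y_mY'_m]=4a_ma'_m\,u\cdot u'+2(u\cdot u')^2-2\sum_\mu u_\mu^2u_\mu'^2.
\]
The last terms sum to $o_P(1/\nu)$ by Eq.~(\ref{l4}). The others telescope:
\[
\sum_mE_m[Y_mY'_m]=2\sum_m\Big(\frac{s_{m-1}^2}m-\frac{s_m^2}{m+1}\Big)+o_P(1/\nu)=\frac{2(a\cdot a')^2+o_P(1)}\nu.
\]
The variables $Y_m^2/(a_m^2/m+m^{-2})$ are uniformly integrable. The weights $\nu(a_m^2/m+m^{-2})$ have bounded sum and vanishing maximum. This verifies the Lindeberg condition. The martingale central limit theorem, applied to the columns of $A$ and their average, proves the first part of the following result.

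\begin{theorem}\label{main}
Assume (A)--(C). Then $J$ is invertible with probability tending to one.

(a) If $\nu\to\infty$, then
\[
\nu\Gamma=(1+b)I+\nu^{-1/2}\,\Xi_N+o_P(b),\qquad \Xi_N\Rightarrow\Xi.
\]

(b) If $\nu$ is constant, then $\Gamma^{-1}$ converges in law to the standard Wishart matrix with $\nu+1$ degrees of freedom.
\end{theorem}

\begin{proof}[Proof of (b)]
We use the projection idea of Tao and Vu \cite{TV}. Let $U_k$ be the $p\times2$ matrix of the vectors $u_k$ for the two columns of $A$. Apply the preceding argument to the assets with labels above $k$. It gives $kU_k^\top U_k\to I$ in probability whenever $k\to\infty$ with $k\le\sqrt p$. The same therefore holds when first $N\to\infty$ and then $k\to\infty$.

Fix a large $k$, and work on the event that these assets are linearly independent and $\|kU_k^\top U_k-I\|\le1/2$. Put $k_1=\lfloor\sqrt p\rfloor$. Then $\|U_{k_1}\|\to0$ in probability. The range of $P_{k_1}$ contains that of $P_k$ and the columns of $U_k-U_{k_1}$. By Lemma \ref{lev}, its unit vectors have uniformly vanishing coordinates. The same is then true of the span of the ranges of $P_k$ and $U_k$. By Lindeberg's theorem, the projections of the remaining columns onto this $(k+2)$-dimensional space are asymptotically independent standard normal vectors.

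Let $X_*$ contain those columns, and let $A_*$ contain the corresponding rows of $A$. Then $A_*\to0$ and
\[
\Gamma=U_k^\top U_k+(A_*-X_*^\top U_k)^\top(X_*^\top P_kX_*)^{-1}(A_*-X_*^\top U_k).
\]
The inverse exists with probability tending to one, as its Gaussian limit exists almost surely. Thus $\Gamma=(kU_k^\top U_k)^{1/2}B_{N,k}(kU_k^\top U_k)^{1/2}$, where the limit law of $B_{N,k}$ depends only on $k$ and $\nu$. This also holds for Gaussian $\xi$, where $\Gamma$ is exactly inverse Wishart. Hence these limit laws tend to the inverse Wishart law as $k\to\infty$, which proves (b). Invertibility for an arbitrary sequence $\nu$ follows by taking subsequences.
\end{proof}

\section{Cavity analysis}

When $b\gg\nu^{-1/2}$, the error in Theorem \ref{main}(a) could hide larger fluctuations. We now show that in Case I it does not. Let $a$ be as in Section 3, put $\hat a=(0,a)\in\mathbf R^{p+N}$, and define
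\[
H=\begin{pmatrix}-I&X/\sqrt N\\X^\top/\sqrt N&N^{-2}I\end{pmatrix},\qquad G=H^{-1},\qquad z=G\hat a,\qquad\Phi=\hat a\cdot z.
\]
Then $\Phi=Na^\top(X^\top X+I/N)^{-1}a$. A superscript $(T)$ means that the indices in $T$ have been deleted.

We use the following theorem of Tikhomirov \cite{Ti}. Suppose that $\sup_s\Pr(|\xi-s|\le t_0)\le1-\pi_0$ with $t_0,\pi_0>0$, and that $p\ge\alpha_0N$ with $\alpha_0>1$. Then for large $p$ the least singular value of $X$ exceeds $\sqrt p/K$ outside probability $e^{-p/K}$, where $K$ depends only on $t_0,\pi_0,\alpha_0$.

By a union bound and the singular value decomposition, $\|G^{(T)}\|\le K$ for all $|T|\le\sqrt N$, outside an exponentially small event. The bound on $G$ persists if one entry of $X$ is set to zero, as one sees by deleting its row. We always have $\|G^{(T)}\|\le KN^2$. The quantities estimated below are polynomially bounded, so the exceptional event can be ignored.

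For any $T$, put $g_T=\hat a_T-H_{T,T^c}z^{(T)}$. The Schur complement formula gives
\begin{equation}\label{schur}
z_T=G_{TT}\,g_T,\qquad\Phi=\Phi^{(T)}+g_T^\top G_{TT}\,g_T.
\end{equation}
Join period $\mu$ to asset $i$ if $\xi_{\mu i}^2>p$, and call the connected components clusters.

\begin{lemma}\label{cluster}
We have $E\|z\|_4^4\le K/N$. Also $E\sum_T|T|^2|g_T|^4=o(1/N)$, where the sum is over clusters with $|T|>1$.
\end{lemma}

\begin{proof}
Let $T_i$ be the cluster of the index $i$. Its size is dominated by that of a branching process with binomial offspring of mean $2b\to0$. Thus $|T_i|$ has a uniformly exponential tail, and $\Pr(|T_i|>1)\to0$. Clusters larger than $n_0=\lceil\log^2N\rceil$ can be ignored.

Let $F_j$ be the maximum of $E\|z^{(S)}\|_4^4$ over deterministic sets with $|S|\le j$. Condition on $T_i=T$. The entries outside $T$ retain their original law. The entries between $T$ and $T^c$ are independent of them, and are independent copies of $\xi$ conditioned on $\xi^2\le p$. By Eq.~(\ref{small}),
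\begin{equation}\label{field}
E[(g_T)_i^4\mid T_i=T]\le K(\hat a_i^4+N^{-2}+bF_{|T|}/N).
\end{equation}
Equation (\ref{schur}) gives $\|z\|_4^4\le K\sum_i|T_i|(g_{T_i})_i^4$. The same argument applies after deleting $S$, and so
\[
F_j\le K/N+KbF_{j+n_0}\qquad(j+n_0\le\sqrt N).
\]
Iterate $\lceil\log N\rceil$ times and use the trivial bound $F_j\le K$. This yields $F_j\le K/N$ for $j\le\sqrt N/2$. The second sum in the lemma is at most $\sum_i1_{\{|T_i|>1\}}|T_i|^3(g_{T_i})_i^4$. Its expectation is $o(1/N)$ by Eq.~(\ref{field}).
\end{proof}

Fix a small $\epsilon>0$. Let $\bar\xi$ be the conditional expectation of $\xi$ given a finite partition of the line, with $E(\xi-\bar\xi)^2\le\epsilon$. Apply this map to every entry, and mark the resulting objects with a bar. The bound $\|\bar G\|\le K$ is uniform for small $\epsilon$, because the hypothesis of Tikhomirov's theorem is. We claim that
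\begin{equation}\label{compare}
\limsup_{N\to\infty}N\operatorname{Var}(\Phi-\bar\Phi)\le K\epsilon,
\end{equation}
with $K$ independent of $\epsilon$.

First, $z-\bar z=-G(H-\bar H)\bar z$. Given the cells of the partition, the entries of $X-\bar X$ are independent and centered. Their conditional variances are bounded independent variables of mean at most $\epsilon$. Outside an exponentially small event, all row and column sums of these variances are at most $K\epsilon N$. Hence
\begin{equation}\label{zz}
E|z-\bar z|^2\le K\epsilon+o(1).
\end{equation}

For $e=(\mu,i)$, a superscript $e$ means that this entry is set to zero. The Efron--Stein inequality gives
\[
\operatorname{Var}(\Phi-\bar\Phi)\le\sum_eE\{(\Phi-\Phi^e)-(\bar\Phi-\bar\Phi^e)\}^2.
\]
If $\xi_e^2>p$, then $e$ lies inside a cluster $T$, and $|\Phi-\Phi^e|\le K|g_T|^2$ by Eq.~(\ref{schur}). These terms contribute $o(1/N)$ by Lemma \ref{cluster}. If $\xi_e^2\le p$, the resolvent identity gives
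\begin{equation}\label{expand}
\Phi-\Phi^e=-\frac{2\xi_e}{\sqrt N}z^e_\mu z^e_i+O\Big(\frac{\xi_e^2}N\{(z^e_\mu)^2+(z^e_i)^2\}\Big).
\end{equation}
The barred version holds for all $e$.

The vectors $z^e,\bar z^e$ are independent of $\xi_e$. We may therefore estimate their moments on the event $|\xi_e|\le2$, which has probability at least $3/4$. On that event, $|z^e-z|\le KN^{-1/2}(|z_\mu|+|z_i|)$, and similarly for $\bar z$. By Lemma \ref{cluster}, the expected squares of the remainders in Eq.~(\ref{expand}) sum to $O(b/N)$. Those of the barred remainders sum to $O(N^{-2})$. For the same reason, the leading terms contribute at most
\[
\frac KN\Big\{\epsilon+\tau(\sqrt p)+E\sum_{\mu,i}(z_\mu z_i-\bar z_\mu\bar z_i)^2+o(1)\Big\}.
\]
The double sum is at most $K|z-\bar z|^2$. Now Eq.~(\ref{zz}) proves Eq.~(\ref{compare}). The same calculation gives $N\operatorname{Var}\bar\Phi=O(1)$.

Theorem \ref{main} applies to the standardized version of the bounded variable $\bar\xi$, for which $b=O(1/N)$. The variance bound allows us to center that limit theorem at the mean. Letting $\epsilon\to0$ in Eq.~(\ref{compare}) transfers it to $\Phi-E\Phi$, jointly for finitely many vectors $a$. The regularization changes $\Phi$ by only $O_P(N^{-2})$.

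Since the columns of $X$ are exchangeable, there are numbers $\omega,\omega'$ such that
\begin{equation}\label{Omega}
\Omega:=\nu E[(X^\top X+I/N)^{-1}]=\omega I+\omega'\,\one\one^\top/N.
\end{equation}
If $\xi$ is symmetric, changing the sign of one column shows that $\omega'=0$. We have proved the following.

\begin{theorem}\label{ren}
Assume (A), (B), and $\nu\ge N/K$. With no moment assumption beyond the variance,
\[
\sqrt\nu\,(\nu\Gamma-A^\top\Omega A)\Rightarrow\Xi.
\]
\end{theorem}

\section{Discussion}

We begin with the opportunity loss. Equations (\ref{kappa}) and Theorem \ref{main}(a) give Eq.~(\ref{intro}). In particular, the replica value $\alpha/(\alpha-1)$ is the limit in probability for every law of finite variance when $p/N\to\alpha>1$. Say that \emph{the $\chi^2$ law holds} if
\[
\sup_t\big|\Pr(p/\kappa\le t)-\Pr(\chi^2_{\nu+1}\le t)\big|\to0.
\]

\begin{theorem}\label{iff}
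Assume (A)--(C).

(a) The $\chi^2$ law holds if and only if $\sqrt\nu\,b\to0$.

(b) If $p/N\to\alpha>1$, it holds if and only if $t^3\Pr(|\xi|>t)\to0$ as $t\to\infty$.

(c) If $p/N\to\alpha>1$ and $t^3\Pr(|\xi|>t)\to\lambda<\infty$, then
\[
\sqrt{\frac\nu2}\Big(\frac{\nu\kappa}p-1\Big)\Rightarrow\mathcal N\Big(\frac{3\pi\lambda}2\sqrt{\frac{\alpha-1}{2\alpha}},\,1\Big).
\]

(d) If $\Pr(|\xi|>t)\sim\lambda t^{-\zeta}$ with $\lambda>0$ and $2<\zeta\le3$, the $\chi^2$ law holds if and only if $p-N=o(N^{\zeta-2})$.
\end{theorem}

\begin{proof}
For (a), pass to subsequences. If $\nu$ is constant, both statements hold by Theorem \ref{main}(b). Otherwise let $\nu\to\infty$ and $\sqrt\nu\,b\to s\in[0,\infty]$. By Eq.~(\ref{intro}), $(p/\kappa-\nu)/\sqrt{2\nu}$ tends in law to $\mathcal N(-s/\sqrt2,1)$, or in probability to $-\infty$ if $s=\infty$. This agrees with Eq.~(\ref{chi}) exactly when $s=0$.

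For the other parts, put $f(s)=s^4/(1+s^2)$. Integration by parts gives
\[
b=p\int_0^\infty f'(s)\Pr(|\xi|>s\sqrt p)\,ds.
\]
If $t^\zeta\Pr(|\xi|>t)\to\lambda\in[0,\infty)$ with $2<\zeta<4$, dominated convergence yields
\[
p^{\zeta/2-1}b\to\lambda\zeta\int_0^\infty\frac{s^{3-\zeta}}{1+s^2}\,ds.
\]
For $\zeta=3$ the limit is $3\pi\lambda/2$. This proves (c), (d), and sufficiency in (b). Conversely, $\sqrt p\,b\ge\frac12p^{3/2}\Pr(|\xi|>\sqrt p)$. The ratios of consecutive values of $p$ tend to one, so monotonicity of the tail gives necessity.
\end{proof}

Next we turn to the Sharpe ratio. The frontier is a parabola determined by the scale $c^\top J^{-1}c$ and the two numbers
\[
r_0=\frac{c^\top J^{-1}r}{c^\top J^{-1}c},\qquad V=\frac{r^\top J^{-1}r}{c^\top J^{-1}c}-r_0^2.
\]
The relation $S^2(R^*)=S^2(R_{\min})+S^2(R_{\max})$ of \cite{Sh} is the orthogonal decomposition of $r-c$ along $c$ in the inner product $J^{-1}$. It is therefore an algebraic identity, and the statistical question concerns the triangle itself. Its squared legs are in the ratio $(r_0-1)^2:V$. The pair $(r_0,V)$, which we call the shape of the frontier, carries the same information as $\Gamma/\tr\Gamma$. Say that \emph{the shape has the Gaussian limit law} if
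\[
\sqrt\nu\Big(\frac{2\Gamma}{\tr\Gamma}-I\Big)\Rightarrow\Xi-\frac{\tr\Xi}2I.
\]
The leading bias in Theorem \ref{main} is a scalar and cancels from the shape. A second-order effect of skewness remains.

\begin{theorem}\label{shape}
Assume (A), (B), and $\nu\ge N/K$.

(a) The shape has the Gaussian limit law if $\xi$ is symmetric, or if $E|\xi|^\theta<\infty$ for some $\theta>5/2$.

(b) Suppose that all $c_i>0$ and $t^\zeta\Pr(\pm\xi>t)\to\lambda_\pm<\infty$, where $\lambda_+\ne\lambda_-$ and $2<\zeta\le5/2$. Then the shape does not have the Gaussian limit law.
\end{theorem}

\begin{proof}
By Theorems \ref{main} and \ref{ren}, the shape has the Gaussian limit law if and only if
\begin{equation}\label{crit}
\sqrt N\,\omega'\,|A^\top\one|^2/N\to0.
\end{equation}
This settles the symmetric case. If the costs are positive, the range of $A$ contains a positive unit vector $a$. H\"older's inequality and (B) give $(\sum a_i)^2\ge1/\sum a_i^4\ge N/K$. In that case $|A^\top\one|^2/N$ is bounded below.

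It remains to estimate $\omega'$. Let $x,y$ be the last two columns, $m=\nu+1$, and $P=P_m$. Put
\[
q_x=\frac{|Px|^2}m+N^{-2},\qquad q_y=\frac{|Py|^2}m+N^{-2},\qquad \vartheta=\frac{x^\top Py}{m\sqrt{q_xq_y}}.
\]
The corresponding $2\times2$ block of $(X^\top X)^{-1}$ is the inverse of the Gram matrix of $Px,Py$. Outside the exceptional event of Section 4, its off-diagonal entry is $-\vartheta/\{m(1-\vartheta^2)\sqrt{q_xq_y}\}+O(N^{-3})$. Also $|E[x/q_x\mid P]-M_1|\le KN^{-2}$, by Lemma \ref{basic}(b) and Bessel's inequality. Since $x$ and $y$ are independent, Eq.~(\ref{Omega}) gives
\begin{equation}\label{om}
-\omega'=\frac{\nu N}{m^2}E|PM_1|^2+\frac{\nu N}mE[\mathcal R]+O(1/N),\qquad
\mathcal R=\frac{\vartheta^3}{(1-\vartheta^2)\sqrt{q_xq_y}}.
\end{equation}
The variable $\mathcal R$ is polynomially bounded. Outside the exceptional event, $|\mathcal R|\le K|\vartheta|^3$; for $\vartheta^2>1/2$ this uses the bound on the inverse.

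(a) We may take $\theta<3$. Then $\beta\le KN^{1-\theta/2}$, so the first term of Eq.~(\ref{om}) is $o(N^{-1/2})$ by Eq.~(\ref{rough}). Put $e=Py/|Py|$, restricting to $|Py|^2\ge q_0m$. The Marcinkiewicz--Zygmund inequality gives $E\|e\|_\theta^\theta\le KN^{1-\theta/2}$. In particular, $x\cdot e$ is asymptotically standard normal.

Write $x\cdot e=W+W'$, where $W$ contains the summands of modulus at most one. Rosenthal's inequalities give $EW^4\le K$ and $E|W'|^\theta\le KN^{1-\theta/2}$. Hence
\[
E\min(1,|W'|/\sqrt N)^3\le KN^{1-\theta}=o(N^{-3/2}).
\]
Outside an exponentially small event, $|\vartheta|\le\min(1,K|x\cdot e|/\sqrt N)$. Thus $m^{3/2}\mathcal R$ is uniformly integrable. It converges in law to the cube of a standard normal variable, so $E\mathcal R=o(N^{-3/2})$. Therefore $\omega'=o(N^{-1/2})$.

(b) Expand $\mathcal R=\sum_{j\ge1}\vartheta^{2j+1}/\sqrt{q_xq_y}$. The partial sums are dominated by $|\mathcal R|$. Each term is a positive semidefinite kernel in the independent, identically distributed vectors $x,y$. Hence $E\mathcal R\ge0$. Under the stated tails, both $\beta$ and $\sqrt p\,|E[\xi^3/(p+\xi^2)]|$ are of exact order $N^{1-\zeta/2}$. By Lemma \ref{lev}, $\phi\to0$ and $|P\one|^2/m\to1$ in probability. Equation (\ref{M1}) now gives $E|PM_1|^2\ge N^{2-\zeta}/K$. So $-\omega'\ge N^{-1/2}/K$ for large $N$, and Eq.~(\ref{crit}) fails.
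\end{proof}

\section{Numerical example}

The constants can be evaluated without simulation. Let $\xi$ have the standardized Student density with three degrees of freedom, $2/\{\pi(1+t^2)^2\}$. Then $\lambda=4/(3\pi)$ and $b\sim2/\sqrt p$. By Theorem \ref{iff}(c), the opportunity loss is shifted upward by $\sqrt{2(\alpha-1)/\alpha}$ standard deviations in the limit. At the ratio $\alpha=2$ used in \cite{Sh}, the shift is exactly one standard deviation. A two-sided test of nominal level $5\%$ based on Eq.~(\ref{chi}) then has limiting level about $17\%$. For a power tail with exponent between two and three, its level tends to one at every fixed $\alpha>1$.

\section{Conclusion}

We have studied the generality of the macroscopic relations of \cite{Sh} under assumptions (A)--(C). Heavy tails multiply the opportunity loss by $1+b$ to first order, and the Gaussian sampling law holds exactly when $\sqrt{p-N+1}\,b\to0$. At a fixed ratio $\alpha>1$, this requires tails lighter than the inverse cubic law. At such a ratio, finite variance suffices for the replica value and for the centered fluctuations. It also suffices for the shape of the frontier if the returns are symmetric. For unbalanced power tails and positive costs, the threshold for the shape is $5/2$.

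Theorems \ref{ren} and \ref{shape} are proved only when $p/N$ stays away from one, and their extension to $p-N=o(N)$ remains open. We have also not treated constraints concentrated on a few assets, or returns with volatility clustering.

\begin{thebibliography}{99}
\bibitem{PK} S. Pafka and I. Kondor: Physica A \textbf{319} (2003) 487.
\bibitem{CM} S. Ciliberti and M. M\'ezard: Eur. Phys. J. B \textbf{57} (2007) 175.
\bibitem{Sh} T. Shinzato: arXiv:1901.10771 (2019).
\bibitem{Mu} R. J. Muirhead: \emph{Aspects of Multivariate Statistical Theory} (Wiley, 1982).
\bibitem{KS} R. Kan and D. R. Smith: Management Science \textbf{54} (2008) 1364.
\bibitem{BDPT} T. Bodnar, H. Dette, N. Parolya, and E. Thors\'en: arXiv:1908.04243 (2019).
\bibitem{BMP} Z. D. Bai, B. Q. Miao, and G. M. Pan: Ann. Probab. \textbf{35} (2007) 1532.
\bibitem{PZ} G. M. Pan and W. Zhou: Ann. Appl. Probab. \textbf{18} (2008) 1232.
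\bibitem{TV} T. Tao and V. Vu: Geom. Funct. Anal. \textbf{20} (2010) 260.
\bibitem{NV} H. H. Nguyen and V. H. Vu: arXiv:1604.04897 (2016).
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette, and Z. Wang: arXiv:2602.17960 (2026).
\bibitem{MM} R. Ma and T. Misiakiewicz: arXiv:2609.09440 (2026).
\bibitem{EK} N. El Karoui: Ann. Statist. \textbf{38} (2010) 3487.
\bibitem{GMAS} P. Gopikrishnan, M. Meyer, L. A. N. Amaral, and H. E. Stanley: Eur. Phys. J. B \textbf{3} (1998) 139.
\bibitem{BM} F. Benaych-Georges and A. Maltsev: Stochastic Process. Appl. \textbf{126} (2016) 3331.
\bibitem{HP} J. Heiny and N. Parolya: Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{60} (2024) 1048.
\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu: arXiv:2609.11688 (2026).
\bibitem{LPXZ} Y. Li, G. Pan, J. Xie, and W. Zhou: \emph{Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices}, arXiv preprint (2024).
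\bibitem{Gi} V. L. Girko: \emph{Theory of Random Determinants} (Kluwer, 1990).
\bibitem{Ag} A. Aggarwal: Probab. Theory Related Fields \textbf{173} (2019) 375.
\bibitem{HH} P. Hall and C. C. Heyde: \emph{Martingale Limit Theory and Its Application} (Academic Press, 1980).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart: \emph{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{Ti} K. E. Tikhomirov: Israel J. Math. \textbf{212} (2016) 289.
\end{thebibliography}

\end{document}
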